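\documentclass{article}

\usepackage[margin=1.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Usa}{\mathcal{U}^{\mathtt{sa}}}
\newcommand{\Us}{\mathcal{U}^{\mathtt{s}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sign}

\title{Threshold Policies for $L_p$ Robust Markov Decision Processes via H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov decision processes (MDPs) describe sequential decisions whose rewards and transitions are known only up to some error. For \texttt{s}-rectangular $L_p$ uncertainty, Kumar, Levy, Wang and Mannor showed that robust policy evaluation is a policy regularized evaluation, that the optimal robust Bellman update is the root of one scalar equation, and that the optimal policy weights each action by the $(p-1)$th power of its positive advantage. Their proof rests on two analyses of KKT conditions. We prove the same theorems, for all $1\le p\le\infty$, from H\"older's inequality and the intermediate value theorem. Policy improvement becomes one line of inequalities, whose equality case describes all optimal policies. The proof uses no multipliers, derivatives, minimax theorem or limits in $p$.
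\end{abstract}

\section{Introduction}

A policy that is optimal for an estimated MDP can perform badly when the estimate is slightly wrong. Robust MDPs guard against this by judging each policy on the worst model in an uncertainty set \cite{Iyengar,Nilim}. Dynamic programming still applies if the set is rectangular. For \texttt{sa}-rectangular sets, where nature has a separate budget for every state and action, some deterministic policy is optimal. For \texttt{s}-rectangular sets, the actions of a state share one budget, and the agent may have to randomize \cite{Wiesemann}.

Derman et al.\ \cite{Derman} related this kind of robustness to regularization. Kumar et al.\ \cite{Kumar22} then solved the Bellman update explicitly for $L_p$ balls; see also \cite{Kumar23,Kumar24}. Their proof solves one KKT system to find the worst kernel noise. It solves a second one, in the $L_p$ water pouring lemma, to maximize $\ip{\pi}{Q}-\sigma\norm{\pi}_q$ over the simplex, where $q$ is conjugate to $p$. This extends a KKT argument of Anava and Levy \cite{Anava} for $p=2$. Both calculations differentiate a norm, so the endpoints $p=1,\infty$ need further arguments.

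We reverse the order of the reasoning. The scalar equations that come out of these calculations have roots by continuity, so we start from the roots and verify that they are optimal. For policy improvement, choose $x$ with $\norm{(Q-x)_+}_p=\sigma$. Every probability vector $\pi$ satisfies
\[
\ip{\pi}{Q}-x\;\le\;\ip{\pi}{(Q-x)_+}\;\le\;\sigma\norm{\pi}_q ,
\]
and $\pi\propto(Q-x)_+^{p-1}$ makes both steps tight. This gives the value and the policy together.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item A short, self-contained proof of Theorems 1--4 of \cite{Kumar22}, under the same hypotheses and with the same numbering.
\item A description of all greedy and optimal policies from the same inequality, including ties at $p=1$ and the cases $p=\infty$ and $\sigma=0$.
\item A short derivation of the running time bounds of \cite{Kumar22}.
\end{itemize}
The formulas are due to Kumar et al., and our contribution is the proof. Appendix \ref{app:related} credits other work in which its ingredients appear.

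\section{Preliminary}

\subsection{Notations}
We write $\Delta_{\mathcal C}$ for the probability vectors on a finite set $\mathcal C$, $\one$ for the all-ones vector, $\one(\cdot)$ for an indicator, and $t_+=\max(t,0)$. Scalar operations act on vectors entrywise, and $0^0=1$. Fix $p,q\in[1,\infty]$ with $1/p+1/q=1$.

H\"older's inequality states that $|\ip{y}{z}|\le\norm{y}_p\norm{z}_q$. It is sharp: for every $z$ there is $w$ with $\norm{w}_p=1$ and $\ip{w}{z}=\norm{z}_q$. For nonzero $y,z\ge0$ and $p<\infty$, equality holds if and only if
\begin{equation}\label{eq:holder}
\begin{cases}
z\propto y^{p-1}, & \text{when } 1<p<\infty,\\
z_i=\norm{z}_\infty \text{ wherever } y_i>0, & \text{when } p=1.
\end{cases}
\end{equation}

\subsection{Markov Decision Processes}
An MDP has finite sets $\St$ and $\Ac$ of $S$ states and $A$ actions, a reward $R(s,a)$, a kernel $P(\cdot|s,a)\in\Delta_\St$ and a discount factor $\gamma\in[0,1)$. A policy $\pi$ chooses $\pi_s\in\Delta_\Ac$ in each state $s$. Its value $v^\pi_{P,R}$ is the fixed point of
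\[
(\T^\pi_{P,R}v)(s)=\sum_a\pi_s(a)\bigl[R(s,a)+\gamma\ip{P(\cdot|s,a)}{v}\bigr],
\]
which is an order-preserving $\gamma$-contraction in the sup norm.

\subsection{Robust Markov Decision Processes}\label{sec:rmdp}
Let $\U$ be a compact set of models $(R,P)$ that is a product over the states. Taking minima and maxima state by state, define
\[
v^\pi_\U=\min_{(R,P)\in\U}v^\pi_{P,R},\qquad v^*_\U=\max_\pi v^\pi_\U,
\]
\[
\T^\pi_\U v=\min_{(R,P)\in\U}\T^\pi_{P,R}v,\qquad \T^*_\U v=\max_\pi\T^\pi_\U v .
\]
It is standard that $\T^\pi_\U$ and $\T^*_\U$ are $\gamma$-contractions with fixed points $v^\pi_\U$ and $v^*_\U$ \cite{Iyengar,Nilim,Wiesemann}.\footnote{The usual argument covers uncertain rewards too. A pointwise minimum of order-preserving $\gamma$-contractions $T_i$ is another such map. Its fixed point $f$ satisfies $T_if\ge f$, so by iteration the fixed point of each $T_i$ is at least $f$. Rectangularity provides one $i$ with $T_if=f$. Maxima are handled symmetrically.} A policy is \emph{greedy} at $v$ if $\T^\pi_\U v=\T^*_\U v$, and \emph{optimal} if $v^\pi_\U=v^*_\U$. By uniqueness of fixed points, the optimal policies are exactly those that are greedy at $v^*_\U$.

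\section{Method}

This section contains the whole proof. We first bound the effect of kernel noise, which gives policy evaluation (Theorems \ref{thm:sa} and \ref{thm:eval}). We then treat policy improvement (Theorem \ref{thm:improve}) and read off the optimal policies (Theorem \ref{thm:policy}).

Fix a nominal model $(R_0,P_0)$ and any $v\in\mathbb R^\St$. The nominal Q-values and the $q$-variance of $v$ are
\[
Q_s(a)=R_0(s,a)+\gamma\ip{P_0(\cdot|s,a)}{v},\qquad
\kappa_q(v)=\min_{\omega\in\mathbb R}\norm{v-\omega\one}_q .
\]

\begin{lemma}[Kernel noise]\label{lem:noise}
Every $c\in\mathbb R^\St$ with $\ip{c}{\one}=0$ satisfies $|\ip{c}{v}|\le\kappa_q(v)\norm{c}_p$. Moreover, there is $u\in\mathbb R^\St$ with $\ip{u}{\one}=0$, $\norm{u}_p\le1$ and $\ip{u}{v}=\kappa_q(v)$.
\end{lemma}

\begin{proof}
For every $\omega$ we have $\ip{c}{v}=\ip{c}{v-\omega\one}$, so H\"older's inequality gives the bound.

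If $v$ is constant, take $u=0$. Otherwise choose $\omega$ and $u$ as follows, writing $y=v-\omega\one$.
\begin{itemize}
\item For $1<q<\infty$, the sum of the entries of $\sgn(y)|y|^{q-1}$ is continuous in $\omega$ and changes sign between $\min v$ and $\max v$. Let $\omega$ be a root, and let $u=\sgn(y)|y|^{q-1}/\norm{y}_q^{q-1}$.
\item For $q=1$, let $\omega$ be a median of $v$. Let $u$ be $1$ on the $\lfloor S/2\rfloor$ largest entries of $v$, $-1$ on the $\lfloor S/2\rfloor$ smallest, and $0$ elsewhere.
\item For $q=\infty$, let $\omega=\frac12(\max v+\min v)$. Let $u$ be $\frac12$ at one maximizer of $v$, $-\frac12$ at one minimizer, and $0$ elsewhere.
\end{itemize}
In each case $\ip{u}{\one}=0$, $\norm{u}_p=1$ and $\ip{u}{y}=\norm{y}_q$. Hence
$\kappa_q(v)\le\norm{y}_q=\ip{u}{v}\le\kappa_q(v)$,
where the last step is the bound just proved.
\end{proof}

\subsection{\texttt{(Sa)}-rectangular $L_p$ robust Markov Decision Processes}
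The set $\Usa_p$ consists of the models
\[
R(s,a)=R_0(s,a)+r_{s,a},\qquad P(\cdot|s,a)=P_0(\cdot|s,a)+c_{s,a}
\]
whose noise satisfies, for all $s$ and $a$,
\[
|r_{s,a}|\le\alpha_{s,a},\qquad \norm{c_{s,a}}_p\le\beta_{s,a},\qquad \ip{c_{s,a}}{\one}=0 .
\]
Here and below, as in \cite{Kumar22}, the radii are nonnegative and small enough that every such $P$ is a transition kernel.

\begin{theorem}\label{thm:sa}
Let $\tilde Q_s(a)=Q_s(a)-\alpha_{s,a}-\gamma\beta_{s,a}\kappa_q(v)$. Then
\[
(\T^\pi_{\Usa_p}v)(s)=\ip{\pi_s}{\tilde Q_s},\qquad (\T^*_{\Usa_p}v)(s)=\max_a\tilde Q_s(a).
\]
\end{theorem}

\begin{proof}
Noise adds $r_{s,a}+\gamma\ip{c_{s,a}}{v}$ to $Q_s(a)$. By Lemma \ref{lem:noise}, this is at least $-\alpha_{s,a}-\gamma\beta_{s,a}\kappa_q(v)$. The choice $r_{s,a}=-\alpha_{s,a}$, $c_{s,a}=-\beta_{s,a}u$ attains the bound for all actions at once. This proves the first formula, and maximizing over $\pi_s$ gives the second.
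\end{proof}

\subsection{\texttt{S}-rectangular $L_p$ robust Markov Decision Processes}
In $\Us_p$ the actions share the budget. With $r_s=(r_{s,a})_a$ and $c_s=(c_{s,a}(s'))_{a,s'}$, the constraints are
\[
\norm{r_s}_p\le\alpha_s,\qquad \norm{c_s}_p\le\beta_s,\qquad \ip{c_{s,a}}{\one}=0\ \text{ for all } a,
\]
where both norms are entrywise. Fix a state $s$ and put
\[
\sigma=\alpha_s+\gamma\beta_s\kappa_q(v).
\]

\begin{theorem}[Policy evaluation]\label{thm:eval}
For every policy $\pi$,
\begin{equation}\label{eq:eval}
(\T^\pi_{\Us_p}v)(s)=\ip{\pi_s}{Q_s}-\sigma\norm{\pi_s}_q .
\end{equation}
\end{theorem}

\begin{proof}
The vector $(\norm{c_{s,a}}_p)_a$ has $p$-norm $\norm{c_s}_p\le\beta_s$. So by Lemma \ref{lem:noise} and H\"older's inequality, the contribution of the noise is
\[
\sum_a\pi_s(a)\bigl[r_{s,a}+\gamma\ip{c_{s,a}}{v}\bigr]
\ge\ip{\pi_s}{r_s}-\gamma\kappa_q(v)\sum_a\pi_s(a)\norm{c_{s,a}}_p
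\ge-\sigma\norm{\pi_s}_q .
\]
Take $w$ with $\norm{w}_p=1$ and $\ip{w}{\pi_s}=\norm{\pi_s}_q$. The noise $r_s=-\alpha_sw$, $c_{s,a}=-\beta_sw(a)u$ is admissible and contributes exactly $-\sigma\norm{\pi_s}_q$.
\end{proof}

\begin{theorem}[Policy improvement]\label{thm:improve}
Let $m=\max_aQ_s(a)$. The equation
\begin{equation}\label{eq:level}
\norm{(Q_s-x)_+}_p=\sigma
\end{equation}
has exactly one solution $x$ in $[m-\sigma,m]$, which binary search finds, and $(\T^*_{\Us_p}v)(s)=x$. For $p<\infty$, equation \eqref{eq:level} reads
\[
\sum_a\bigl(Q_s(a)-x\bigr)^p\,\one\bigl(Q_s(a)\ge x\bigr)=\sigma^p .
\]
\end{theorem}

\begin{proof}
The function $\phi(t)=\norm{(Q_s-t)_+}_p$ is continuous and strictly decreasing on $(-\infty,m]$, and $\phi(m-\sigma)\ge\sigma\ge0=\phi(m)$. So $x$ exists, is unique, and can be found by binary search. It remains to show that $x$ is the maximum of \eqref{eq:eval} over $\pi_s\in\Delta_\Ac$.

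If $p=\infty$ or $\sigma=0$, the penalty in \eqref{eq:eval} equals $\sigma$ for every $\pi_s$. The maximum is then $m-\sigma$, which solves \eqref{eq:level}.

Otherwise, every $\pi_s\in\Delta_\Ac$ satisfies
\begin{equation}\label{eq:chain}
\ip{\pi_s}{Q_s}-x=\ip{\pi_s}{Q_s-x}\le\ip{\pi_s}{(Q_s-x)_+}\le\sigma\norm{\pi_s}_q ,
\end{equation}
by H\"older's inequality and \eqref{eq:level}. Thus \eqref{eq:eval} is at most $x$. Since $\sigma>0$, some $Q_s(a)$ exceeds $x$, so we can define the \emph{threshold policy}
\begin{equation}\label{eq:threshold}
\pi_s(a)\propto\bigl(Q_s(a)-x\bigr)^{p-1}\,\one\bigl(Q_s(a)\ge x\bigr).
\end{equation}
It vanishes where $Q_s<x$, so the first inequality in \eqref{eq:chain} is tight for it. The second is tight by \eqref{eq:holder}. Hence the maximum is $x$.
\end{proof}

\begin{theorem}[Optimal policy]\label{thm:policy}
Let $x=(\T^*_{\Us_p}v)(s)$. The greedy choices of $\pi_s$ at $v$ are the following.
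\begin{enumerate}
\item If $1<p<\infty$ and $\sigma>0$, the threshold policy \eqref{eq:threshold} is the only one.
\item If $p=1$ and $\sigma>0$, they are the $\pi_s$ that vanish where $Q_s<x$ and equal $\norm{\pi_s}_\infty$ where $Q_s>x$. These include \eqref{eq:threshold}, the uniform distribution on $\{a:Q_s(a)\ge x\}$.
\item If $p=\infty$ or $\sigma=0$, they are the distributions on $\arg\max_aQ_s(a)$.
\end{enumerate}
A policy is optimal if and only if it has this form in every state for $v=v^*_{\Us_p}$. For that $v$ we have $x=v^*_{\Us_p}(s)$, so $Q_s(a)-x$ is the advantage of $a$.
\end{theorem}

\begin{proof}
In case 3 the penalty in \eqref{eq:eval} is constant. In cases 1 and 2, $\pi_s$ is greedy exactly when both inequalities in \eqref{eq:chain} are tight. The first is tight exactly when $\pi_s$ vanishes where $Q_s<x$, and the second exactly when \eqref{eq:holder} holds with $y=(Q_s-x)_+$ and $z=\pi_s$. These are the stated conditions. The claim about optimal policies follows from Section \ref{sec:rmdp}.
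\end{proof}

The proof also explains the threshold. For $\sigma>0$, put $w=(Q_s-x)_+/\sigma$ in the noise of Theorem \ref{thm:eval}. The Q-values become $\min(Q_s,x)$. So nature spends its whole budget cutting the best actions down to a common level $x$, and the agent plays only actions at that level.

\section{Time complexity}\label{sec:time}
We count arithmetic operations and evaluations of powers, and treat $\gamma$, $p$ and the bounds on rewards and radii as constants. The following corollary, proved in Appendix \ref{app:time}, recovers the bounds of \cite{Kumar22}.

\begin{corollary}\label{cor:time}
Robust value iteration computes $v^*_\U$ to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, with the following cost per iteration.
\begin{center}
\begin{tabular}{ll}
\toprule
$\U$ & Cost $O(\cdot)$\\
\midrule
$\Usa_1,\ \Usa_2,\ \Usa_\infty,\ \Us_\infty$ & $S^2A$\\
$\Us_1,\ \Us_2$ & $S^2A+SA\log A$\\
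$\Usa_p$ & $S^2A+S\log(1/\epsilon)$\\
$\Us_p$ & $S^2A+SA\log(1/\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Conclusion and future work}
The $L_p$ robust Bellman update follows from one device used twice: subtract a suitable constant, then apply H\"older's inequality. Kernel noise sums to zero, so $v$ may be shifted by $\omega$. A policy sums to one, so $Q_s$ may be shifted by $x$. Like \cite{Kumar22}, we assume that the noise cannot make a transition probability negative. It would be interesting to find equally short proofs for larger radii, where nonnegativity becomes an active constraint.

\appendix

\section{Related Work}\label{app:related}
None of the results described here is assumed in our proofs.

\subsection*{$L_p$ robust MDPs}
The equations for $\omega$ and $x$, and their solution by binary search, are from \cite{Kumar22}. H\"older's inequality is already used for policy evaluation there and in \cite{Derman}. What we add is the direct verification that replaces both KKT systems, above all \eqref{eq:chain}. Lemma \ref{lem:noise} is a special case of the classical duality for the distance to a subspace \cite{Luenberger}. The vector $u$ and the rank-one worst-case noise in the proof of Theorem \ref{thm:eval} appear in \cite{KumarPG}.

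\subsection*{Bisection on the Bellman value}
Ho et al.\ \cite{Ho22,Ho26} apply the minimax theorem and search for the lowest level to which nature can push every action. Their method handles many uncertainty sets, including those with active nonnegativity constraints, by solving a projection problem for each action. Our $x$ is such a level. In \eqref{eq:chain}, an explicit policy certifies it in place of the minimax theorem.

\subsection*{The same maximization in other fields}
Maximizing \eqref{eq:eval} over the simplex is the neighbor weighting problem of \cite{Anava} when $p=2$. For $1<p<\infty$ it is prediction with a norm entropy \cite{Blondel}, called normmax in \cite{Santos}. For these $p$ and $\sigma>0$, the identity between the maximum and the root of \eqref{eq:level} is also a finite case of the dual representation of shortfall risk with a power loss. F\"ollmer and Schied \cite{Follmer} obtain that representation from their general duality theory for convex risk measures.

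\section{S-rectangular: More Properties}\label{app:more}
Sort the entries of $Q_s$ as $b_1\ge\dots\ge b_A$, set $b_{A+1}=-\infty$, and let $\chi$ count the entries with $b_k\ge x$, so that $b_{\chi+1}<x\le b_\chi$. By the strict monotonicity of $\phi$, we have $b_k\ge x$ if and only if $\phi(b_k)\le\sigma$. For $p<\infty$ this gives
\begin{equation}\label{eq:chi}
\chi=\max\Bigl\{k:\sum_{i\le k}(b_i-b_k)^p\le\sigma^p\Bigr\},\qquad
\sum_{i\le\chi}(b_i-x)^p=\sigma^p .
\end{equation}
For $p=2$, $x$ is the smaller root of this quadratic equation, because $x\le b_\chi$. For $p=1$, the uniform distribution on the best $k$ actions is greedy for some $k$ by Theorem \ref{thm:policy}, so \eqref{eq:eval} gives
\[
x=\max_k\frac{b_1+\dots+b_k-\sigma}{k}.
\]

The proofs also cover forbidden transitions. Suppose the kernel noise must vanish on a proper subset $F_s$ of the next states (or $F_{s,a}$, in the \texttt{sa}-rectangular case). Apply Lemma \ref{lem:noise} to the restriction of $v$ to the remaining states, and extend $u$ by zero. Theorems \ref{thm:sa}--\ref{thm:policy} then hold with $\kappa_q$ evaluated on that restriction.

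\section{Time Complexity}\label{app:time}
\begin{proof}[Proof of Corollary \ref{cor:time}]
Start from $v_0=0$. We perform each update with error $O(\delta)$, where $\delta\le1$. By contraction, the iterates stay bounded and $\norm{v_n-v^*_\U}_\infty=O(\gamma^n+\delta)$. So it suffices to take $n=O(\log(1/\epsilon))$ and $\delta$ a small multiple of $\epsilon$. In each update, computing all $Q_s$ costs $O(S^2A)$.

The proof of Lemma \ref{lem:noise} shows that $\kappa_q(v)=\norm{v-\omega\one}_q$ for the $\omega$ chosen there. For $p=1,2,\infty$, this $\omega$ is the midrange, the mean or a median, and costs $O(S\log S)$. Otherwise it is the root of a decreasing function. Binary search locates it within $\delta/S$, and hence $\kappa_q(v)$ within $\delta$, at cost $O(S\log(S/\delta))$. This changes the update by $O(\delta)$, by Theorems \ref{thm:sa} and \ref{thm:eval} and because $\norm{\pi_s}_q\le1$.

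For $\Usa_p$ and $\Us_\infty$, what remains is a maximum over actions, costing $O(A)$ per state. For $\Us_1$ and $\Us_2$, sorting and running sums of $b_i$ and $b_i^2$ solve \eqref{eq:chi} exactly in $O(A\log A)$ per state. For other $p$, binary search for \eqref{eq:level} starts from an interval of length $\sigma=O(S)$ and costs $O(A\log(S/\delta))$ per state. All terms containing $\log S$ are absorbed by $S^2A$.
\end{proof}

\end{document}
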